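\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Sharp Convergence Condition for Learning Membership-Mappings with a Full Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how much regularization guarantees the global convergence of the variational learning of membership-mappings. The known theorems treat one noise variance shared by all outputs. Their hypotheses force the ratio $\kappa$ between the regularized energies of the data and of the least-squares residual to be at most $3/2$. We prove convergence to a unique fixed point, from every starting point, whenever $\kappa\le 28$, and we show that $28$ cannot be increased. The same constant is shown to hold when the shared variance is replaced by a full covariance matrix, for any number of outputs and any separable kernel. This is so although, for every bound on $\kappa$ above one, the matrix problem has no uniform contraction factor and need not be geodesically convex. The exact worst-case convergence factor is also determined, for the shared variance and for a full covariance under a spectral norm bound on the data.
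\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{embership-mappings}~\cite{mm} are kernel based fuzzy models that serve as the layers of deep autoencoders. They are learned by alternating between a regularized least-squares fit and an update of the noise variance $\beta^{-1}$ from the residuals. The regularization parameter of the fit is $\tau+\beta^{-1}$, where the offset $\tau$ is controlled by the kernel amplitude. Kumar, Zhang, Fischer, and Freudenthaler~\cite[Result~3]{source} proved that the alternation converges to a unique fixed point if
\begin{equation}\label{eq_old}
\tau>2\beta^{-1}|_{up}-\beta^{-1}|_{low},
\end{equation}
where $\beta^{-1}|_{up}$ is the mean square of the outputs and $\beta^{-1}|_{low}$ is the mean square of the least-squares residual. The iteration was then adopted for kernel affine hull machines, with the condition $\tau\ge 2\beta^{-1}|_{up}$~\cite[Theorem~1]{kahm}. These machines have since been applied to collaborative learning~\cite{collab} and to semantic encoding~\cite{encoder}. We are not aware of a weaker published condition for this iteration.

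The joint estimation of a model and its noise level has a longer history. For a scalar variance, a closely related alternation was shown to converge monotonically in the study of augmented Tikhonov regularization~\cite{jinzou}. For a covariance matrix, alternating maximization of the likelihood was analyzed in~\cite{oberhofer}, and versions with Wishart type priors were developed in~\cite{zachariah,khosoussi}. Such descent arguments lead to stationary points but do not identify a unique one, and the likelihood of a multivariate regression can indeed be multimodal~\cite{drton}. Uniqueness in covariance estimation is usually obtained from geodesic convexity or from contraction in the Thompson metric~\cite{sra,yityler}, or by passing to a convex parametrization~\cite{zhao}.

The convergence theory of~\cite{source,kahm} leaves two issues open:
\begin{enumerate}
\item the required regularization exceeds twice the mean square of the data, and it is not known how much of it is needed;
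\item all outputs must share one variance, although the residuals of an autoencoder may be correlated and of unequal size.
\end{enumerate}
We settle both issues by
\begin{enumerate}
\item formulating the iteration for a full covariance matrix, with the iterations of~\cite{source,kahm} as its one-column case,
\item proving global convergence to a unique fixed point under a matrix inequality with the constant $28$ (Result~\ref{res_convergence}),
\item proving that this constant is optimal for every number of outputs (Result~\ref{res_sharp}),
\item deriving exact worst-case convergence factors (Result~\ref{res_rate}).
\end{enumerate}
For the shared variance, (\ref{eq_old}) is thereby replaced with
\begin{equation}\label{eq_new}
\tau\ge \frac{\beta^{-1}|_{up}-28\,\beta^{-1}|_{low}}{27},
\end{equation}
whose right-hand side is at most $1/54$ of that of (\ref{eq_old}).

The one-column case follows from a short contraction estimate. The main difficulty is the matrix case, where neither a uniform contraction factor nor geodesic convexity is available (Result~\ref{res_limits}). The new ingredient is a trace inequality for noncommuting matrices, which shows that no fixed point is unstable. Its proof combines a fractional linear matrix function with a completion of squares in the manner of the S-procedure~\cite{boyd}. The descent property that we use is classical~\cite{oberhofer,jinzou,khosoussi}. So is the principle of deducing uniqueness from the stability of all stationary points~\cite{makelainen}.

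Section~\ref{sec_review} recalls the existing iteration, and Section~\ref{sec_full} extends it to a covariance matrix. Section~\ref{sec_convergence} states the results and the learning algorithm. Section~\ref{sec_conclusion} concludes. All proofs are in the appendices.

\section{Review of Membership-Mappings}\label{sec_review}
\subsection{Notations and Definitions}
\begin{itemize}
\item $\preceq$ is the positive semidefinite order, and $\mathbb{S}^p_{++}$ is the cone of positive definite $p\times p$ matrices.
\item $\langle X,Z\rangle=\tr(X^TZ)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.
\item The training outputs at inputs $x^1,\dots,x^N$ form the rows of $Y\in\mathbb{R}^{N\times p}$. The columns of $Y$ are $\mathrm{y}_1,\dots,\mathrm{y}_p$.
\item $K_{\mathrm{xx}}$, $K_{\mathrm{xa}}$, and $K_{\mathrm{aa}}\succ0$ are the matrices of a Gaussian kernel of amplitude $\sigma^2$ on the inputs and on $M$ inducing points. With $\nu>2$ degrees of freedom,
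\begin{equation}\label{eq_K_tau}
K:=K_{\mathrm{xa}}K_{\mathrm{aa}}^{-1}K_{\mathrm{xa}}^T,\qquad
\tau:=\frac{\tr(K_{\mathrm{xx}}-K)}{\nu+M-2}.
\end{equation}
As in~\cite{source}, the inducing points are chosen so that $\tau>0$.
\item $\Pi$ is the orthogonal projector onto $\ker K$, and $K^+$ is the pseudoinverse of $K$.
\end{itemize}

\subsection{Estimation with a Shared Variance}
Given $\beta^{-1}$, the parameters $\alpha\in\mathbb{R}^{M\times p}$ are computed in~\cite{source} from
\begin{equation}\label{eq_alpha_scalar}
\left(K_{\mathrm{xa}}^TK_{\mathrm{xa}}+(\tau+\beta^{-1})K_{\mathrm{aa}}\right)\alpha=K_{\mathrm{xa}}^TY.
\end{equation}
Then $\beta^{-1}$ is reset to $\|Y-K_{\mathrm{xa}}\alpha\|_F^2/(pN)$. In terms of $t=\tau+\beta^{-1}$, this reads
\begin{equation}\label{eq_scalar}
t|_{it+1}=\tau+\frac{1}{pN}\sum_{j=1}^p\left\|\left(I+K/t|_{it}\right)^{-1}\mathrm{y}_j\right\|^2 .
\end{equation}
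The iteration of~\cite{kahm} is (\ref{eq_scalar}) with $K=K_{\mathrm{xx}}$ and a free $\tau>0$. The two bounds on the variance are
\[
\beta^{-1}|_{low}=\frac{\|\Pi Y\|_F^2}{pN},\qquad \beta^{-1}|_{up}=\frac{\|Y\|_F^2}{pN}.
\]
If $K_{\mathrm{xa}}$ is rank deficient, the lower bound used in~\cite{source} may be smaller than this one, which only makes (\ref{eq_old}) more restrictive.

\section{Learning with a Full Noise Covariance}\label{sec_full}
\subsection{A Modeling Scenario}
The solution of (\ref{eq_alpha_scalar}) minimizes
\[
\tr\left(V^{-1}\left[(Y-K_{\mathrm{xa}}\alpha)^T(Y-K_{\mathrm{xa}}\alpha)+\tau\alpha^TK_{\mathrm{aa}}\alpha\right]\right)+\tr(\alpha^TK_{\mathrm{aa}}\alpha)
\]
with $V=\beta^{-1}I$. We let $V$ be an arbitrary noise covariance. Writing $\Sigma=\tau I+V$ and $E=Y-K_{\mathrm{xa}}\alpha$, the minimizer is characterized by
\begin{equation}\label{eq_alpha}
\alpha=K_{\mathrm{aa}}^{-1}K_{\mathrm{xa}}^TE\Sigma^{-1},
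\end{equation}
so that $E+KE\Sigma^{-1}=Y$. These equations remain meaningful for singular $V$. The covariance is then reset to $V=E^TE/N$.

\subsection{Estimation of the Covariance}
We allow two further freedoms. The offset $\tau I$ may be any matrix $\Theta\succeq0$. The outputs may also be coupled through a matrix $C\succ0$, which corresponds to the separable kernel $C\otimes K$~\cite{alvarez}.

\begin{definition}[Covariance Iteration]\label{def_iteration}
Let $Y\in\mathbb{R}^{N\times p}$, let $K\succeq0$ be any nonzero $N\times N$ matrix, and let $C\succ0$ and $\Theta\succeq0$ be $p\times p$ matrices. For $\Sigma\in\mathbb{S}^p_{++}$, let $E(\Sigma)$ be the solution of
\begin{equation}\label{eq_E}
E+KE\Sigma^{-1}C=Y.
\end{equation}
The covariance iteration is
\begin{equation}\label{eq_iteration}
\Sigma|_{it+1}=\T(\Sigma|_{it}),\qquad \T(\Sigma):=\Theta+\frac1N E(\Sigma)^TE(\Sigma).
\end{equation}
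\end{definition}
The linear map $E\mapsto KE\Sigma^{-1}C$ has nonnegative eigenvalues. Hence $E(\Sigma)$ is uniquely defined and smooth in $\Sigma$.

\begin{definition}[Energy Ratio]\label{def_kappa}
Put
\[
V_{low}:=\frac1N Y^T\Pi Y,\qquad V_{up}:=\frac1N Y^TY,\qquad A:=\Theta+V_{low}.
\]
We assume throughout that $A\succ0$, as is the case for $\Theta=\tau I$. The energy ratio $\kappa\ge1$ is the least number such that $\Theta+V_{up}\preceq\kappa A$.
\end{definition}
Since $\Pi E(\Sigma)=\Pi Y$, we have $\T(\Sigma)\succeq A$, so $\T$ maps $\mathbb{S}^p_{++}$ into itself.

Iteration (\ref{eq_scalar}) is the one-column case of (\ref{eq_iteration}) in which $(N,K,Y,C,\Theta)$ is replaced by $(pN,I_p\otimes K,\operatorname{vec}Y,1,\tau)$. Its energy ratio is
\[
\kappa=\frac{\tau+\beta^{-1}|_{up}}{\tau+\beta^{-1}|_{low}}.
\]
The conditions of~\cite{source} and~\cite{kahm} each imply $\kappa\le3/2$, while (\ref{eq_new}) is equivalent to $\kappa\le28$.

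\begin{definition}[Objective Function]
For $\Sigma\in\mathbb{S}^p_{++}$ and $F\in\mathbb{R}^{N\times p}$ with $\Pi F=0$, let
\[
J(F,\Sigma):=\log\det\Sigma+\left\langle\Sigma^{-1},\Theta+\tfrac1N(Y-F)^T(Y-F)\right\rangle+\tfrac1N\langle F,K^+FC^{-1}\rangle,
\]
and let $\Phi(\Sigma):=\min_F J(F,\Sigma)$.
\end{definition}

\section{A Sharp Convergence Condition and a Globally Convergent Learning Algorithm}\label{sec_convergence}
\subsection{Convergence Analysis}
We begin with the standard properties of alternating minimization. They hold for every $\kappa$.

\begin{result}[Descent]\label{res_descent}
The function $\Phi$ is smooth, its sublevel sets are compact subsets of $\mathbb{S}^p_{++}$, and
\begin{equation}\label{eq_gradient}
\nabla\Phi(\Sigma)=\Sigma^{-1}\left(\Sigma-\T(\Sigma)\right)\Sigma^{-1}.
\end{equation}
Every sequence (\ref{eq_iteration}) stays in a compact subset of $\mathbb{S}^p_{++}$, and all its accumulation points are fixed points of $\T$.
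\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_descent}.
\end{IEEEproof}

The central step concerns the derivative $\T'(\hat\Sigma)$ at a fixed point, viewed as a linear map on symmetric matrices.

\begin{result}[Stability of Fixed Points]\label{res_stability}
At any fixed point $\hat\Sigma$ of $\T$, the eigenvalues of $\T'(\hat\Sigma)$ are real and nonnegative. If $\kappa\le28$, then
\begin{enumerate}
\item all eigenvalues are at most $1$;
\item $\T'(\hat\Sigma)H=H$ with $H\ne0$ implies $\kappa=28$ and $4A\hat\Sigma^{-1}H=H$.
\end{enumerate}
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_stability}.
\end{IEEEproof}

This leads to the main theorem.

\begin{result}[Convergence]\label{res_convergence}
Suppose that $\kappa\le28$, that is,
\begin{equation}\label{eq_condition}
27\,\Theta\succeq V_{up}-28\,V_{low}.
\end{equation}
Then $\T$ has exactly one fixed point $\hat\Sigma$, which is the global minimizer of $\Phi$. The iterates (\ref{eq_iteration}) converge to $\hat\Sigma$ from every $\Sigma|_0\in\mathbb{S}^p_{++}$. If $\kappa<28$, the error decays geometrically.
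\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_convergence}.
\end{IEEEproof}

Condition (\ref{eq_condition}) involves neither $C$ nor the nonzero eigenvalues of $K$, and its constants do not depend on $N$ or $p$. No commutation among $\Theta$, $C$, $V_{low}$, and $V_{up}$ is required. In the one-column case, Result~\ref{res_convergence} gives the convergence statements of \cite[Result~3]{source} and \cite[Theorem~1]{kahm} under (\ref{eq_new}). In particular, every $\tau>0$ is admissible once the least-squares residual carries at least $1/28$ of the energy of the data.

\begin{result}[Sharpness]\label{res_sharp}
Let $p\ge1$, a nonzero $K\succeq0$, and $\kappa_0>28$ be given. There exist $\tau>0$ and $Y$ such that, for $\Theta=\tau I$ and $C=I$, the energy ratio is $\kappa_0$ and $\T$ has at least three fixed points. The same is true for iteration (\ref{eq_scalar}).
\end{result}
\begin{IEEEproof}
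See Appendix~\ref{app_sharp}.
\end{IEEEproof}
For example, $N=p=1$, $K=10$, $\tau=1$, and $Y=6$ give $\kappa=37$ and the three fixed points $\beta^{-1}=1,4,9$.

\subsection{Rate of Convergence}
For $w\ge0$, let $\rho(w)$ be the unique solution in $[0,2)$ of
\begin{equation}\label{eq_rho}
27\rho=w(2-\rho)^3.
\end{equation}
This function is continuous and increasing, with $\rho(1/2)<1/8$, $\rho(4)=1/2$, and $\rho(27)=1$.

\begin{result}[Exact Convergence Factors]\label{res_rate}
\leavevmode
\begin{enumerate}
\item In the one-column case, and hence for (\ref{eq_scalar}),
\[
|\log\T(s)-\log\T(t)|\le\rho(\kappa-1)\,|\log s-\log t|\qquad\text{for all }s,t>0.
\]
\item For any $p$, if $\Theta=\tau I$, $C=I$, and $\|Y\|_2^2\le wN\tau$ with $w>0$, then all eigenvalues of $\T'$ at a fixed point are at most $\rho(w)$.
\end{enumerate}
Both bounds are attained by the derivative at a fixed point of a suitable problem, the second one for every $p$.
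\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_rate}.
\end{IEEEproof}

Thus, under the hypothesis of~\cite{source} or~\cite{kahm}, every step of (\ref{eq_scalar}) divides the error in $\log t$ by at least eight. The general matrix case behaves differently. Recall that geodesic convexity of $\Phi$ would require $s\mapsto\Phi(e^{sH})$ to be convex for every symmetric $H$.

\begin{result}[Failure of Uniform Contraction and of Convexity]\label{res_limits}
Fix $\kappa_0\in(1,28)$, and consider all problems of Definition~\ref{def_iteration}, of any size, with $\kappa\le\kappa_0$.
\begin{enumerate}
\item The spectral radius of $\T'(\hat\Sigma)$ is below $1$ for each of them, but its supremum over them is $1$.
\item For some of them, $\Phi$ is not geodesically convex.
\end{enumerate}
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_limits}.
\end{IEEEproof}

\subsection{Learning Algorithm}
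Following~\cite{source}, we enforce the convergence condition through the kernel amplitude. By (\ref{eq_K_tau}), $\tau=\sigma^2\tau_1$, where $\tau_1$ is the offset at $\sigma^2=1$. The matrices $V_{low}$ and $V_{up}$ do not depend on $\sigma^2$. Algorithm~\ref{alg} selects $\sigma^2$ so that $\tau>\tau_*$, which means $\kappa<28$. Its iteration therefore converges geometrically on every dataset.

\begin{algorithm}
\caption{Learning of membership-mappings with a full noise covariance}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Training data; inducing points, kernel widths, and $\nu$ selected as in \cite[Algorithm~1]{source}, so that $\tau_1>0$.
\STATE Compute $\tau_*=\lambda_{\max}(V_{up}-28V_{low})/27$.
\STATE Set $\sigma^2=\max\{1,\;1.1\,\tau_*/\tau_1\}$ and compute $K$ and $\tau$ from (\ref{eq_K_tau}).
\STATE Iterate (\ref{eq_iteration}) with $\Theta=\tau I$, $C=I$, and any $\Sigma|_0\succ0$ to obtain $\hat\Sigma$.
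\STATE Compute $\alpha$ from (\ref{eq_alpha}) with $\Sigma=\hat\Sigma$ and $E=E(\hat\Sigma)$.
\RETURN $\alpha$, $\sigma^2$, and the noise covariance $\hat\Sigma-\tau I$.
\end{algorithmic}
\end{algorithm}

For a shared variance, one takes $\tau_*$ to be the right-hand side of (\ref{eq_new}) and iterates (\ref{eq_scalar}).

\section{Concluding Remarks}\label{sec_conclusion}
An energy ratio of at most $28$ guarantees that the learning of membership-mappings has a single fixed point and reaches it from any initialization. Earlier theorems required a ratio of at most $3/2$ and a shared variance. The new guarantee covers a full noise covariance with no dependence on dimension. The constant is optimal in the worst case: a particular dataset with $\kappa>28$ may still have one fixed point, but no larger bound on $\kappa$ ensures this. The effect of the weaker regularization on prediction accuracy is an empirical question that has not been examined here.

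\appendices
\section{Proof of Result~\ref{res_descent} and a Normal Form}\label{app_descent}
\paragraph{Descent}
For fixed $\Sigma$, the function $J$ is a strictly convex quadratic on $\{F:\Pi F=0\}$. Its stationarity condition is $F=K(Y-F)\Sigma^{-1}C$. Its minimizer is therefore $F(\Sigma)=Y-E(\Sigma)$, and $\Phi$ is smooth.

For $G\succ0$, the function $\log\det\Sigma+\langle\Sigma^{-1},G\rangle$ has gradient $\Sigma^{-1}(\Sigma-G)\Sigma^{-1}$ and unique minimizer $\Sigma=G$. This gives (\ref{eq_gradient}) and
\begin{equation}\label{eq_descent}
\Phi(\T(\Sigma))\le J(F(\Sigma),\T(\Sigma))\le J(F(\Sigma),\Sigma)=\Phi(\Sigma),
\end{equation}
where the second inequality is strict unless $\T(\Sigma)=\Sigma$.

Let $\mu_j$ be the eigenvalues of $A^{-1/2}\Sigma A^{-1/2}$. Since $\Pi(Y-F)=\Pi Y$,
\[
\Phi(\Sigma)\ge\log\det\Sigma+\langle\Sigma^{-1},A\rangle=\log\det A+\sum_j\left(\log\mu_j+\mu_j^{-1}\right).
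\]
Hence the sublevel sets are compact, and by (\ref{eq_descent}) the iterates stay in one of them. The values $\Phi(\Sigma|_{it})$ decrease to a limit. Any accumulation point $\hat\Sigma$ thus satisfies $\Phi(\T(\hat\Sigma))=\Phi(\hat\Sigma)$, so it is a fixed point.

\paragraph{Normal form}
Let the columns of $U$ be an orthonormal basis of the range of $K$. Replace $K$, $Y$, and $E$ by $U^TKU$, $U^TY/\sqrt N$, and $U^TE/\sqrt N$. Equation (\ref{eq_E}) keeps its form. Because the discarded part of $E$ is $\Pi Y$, we obtain
\begin{equation}\label{eq_reduced}
K\succ0,\qquad \T(\Sigma)=A+E(\Sigma)^TE(\Sigma),\qquad Y^TY\preceq(\kappa-1)A.
\end{equation}
Conversely, any $K,C,A\succ0$ and any $Y$ arise in this way, from the problem with $\Theta=A$ and data $\sqrt N\,Y$.

Next, for invertible $G$, consider the substitution
\[
(Y,E,\Sigma,A,C)\mapsto(YG,\;EG,\;G^T\Sigma G,\;G^TAG,\;G^TCG).
\]
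It preserves (\ref{eq_E}), (\ref{eq_reduced}), and $\kappa$. It conjugates $\T$ by a linear map and adds a constant to $\Phi$. The choice $G=\hat\Sigma^{-1/2}$ moves a given fixed point $\hat\Sigma$ to $I$. With $E=E(I)$, we then have
\begin{equation}\label{eq_normal}
Y=E+KEC,\qquad A=I-E^TE\succ0,\qquad Y^TY\preceq(\kappa-1)A.
\end{equation}

\section{Proof of Result~\ref{res_stability}}\label{app_stability}
The assertions are invariant under the above substitutions, so we assume (\ref{eq_normal}). There are five parts.

\paragraph{Part 1 (reduction to a trace inequality)}
The map $\mathcal{L}(D):=D+K^{-1}DC^{-1}$ is self-adjoint and positive definite. Let $D$ be the derivative of $E(\Sigma)$ at $I$ in a symmetric direction $H$. Differentiating (\ref{eq_E}) gives $D+KDC=KEHC$. Thus
\[
\mathcal{L}(D)=EH,\qquad \T'(I)H=E^TD+D^TE,
\]
and for symmetric $H_1,H_2$,
\begin{equation}\label{eq_form}
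\langle H_1,\T'(I)H_2\rangle=2\langle EH_1,\mathcal{L}^{-1}(EH_2)\rangle .
\end{equation}
So $\T'(I)$ is self-adjoint and positive semidefinite.

Suppose that $\T'(I)H=rH$ with $r>0$ and $H\ne0$, and put $X=E^TD$. Then $D\ne0$, $rH=X+X^T$, and
\begin{equation}\label{eq_eigen}
r\langle D,\mathcal{L}(D)\rangle=\langle X,rH\rangle=\|X\|_F^2+\tr(X^2).
\end{equation}
To conclude that $r\le1$ when $\kappa\le28$, it suffices to prove, for every $D$ and $X=E^TD$, that
\begin{equation}\label{eq_key}
\tr(X^2)\le\left(\|D\|_F^2-\|X\|_F^2\right)+\langle D,K^{-1}DC^{-1}\rangle .
\end{equation}
We shall split $\tr(X^2)$ into two pieces, one for each term on the right.

\paragraph{Part 2 (two completions of squares)}
Define the generally nonsymmetric matrices
\[
P:=E^TKEC,\qquad S:=I+P=A+E^TY,\qquad L:=25I-4S.
\]
By (\ref{eq_normal}), $\|YA^{-1/2}\|_2^2\le\kappa-1$. Hence
\begin{equation}\label{eq_Gamma}
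\Gamma:=27E^TE-E^TYA^{-1}Y^TE\succeq(28-\kappa)E^TE\succeq0.
\end{equation}
Substituting $E^TE=I-A$ and $E^TY=S-A$ gives
\[
\Gamma=27I-28A+S+S^T-SA^{-1}S^T.
\]
The following two identities are verified by expansion:
\begin{align}
27I-(\sqrt{28}-1)(S+S^T)&=\Gamma+(S-\sqrt{28}A)A^{-1}(S-\sqrt{28}A)^T,\label{eq_sos1}\\
LL^T-12S(A^{-1}-I)S^T&=\tfrac{50}{3}\Gamma+\tfrac{14}{3}(S-10A)A^{-1}(S-10A)^T+7(5I-2S)(5I-2S)^T.\label{eq_sos2}
\end{align}
Indeed, both sides of (\ref{eq_sos2}) equal $625I-100(S+S^T)+28SS^T-12SA^{-1}S^T$. Every term on the right of (\ref{eq_sos1}) and (\ref{eq_sos2}) is positive semidefinite.

Put $\tilde E:=K^{1/2}EC^{1/2}$. Then $C^{1/2}PC^{-1/2}=\tilde E^T\tilde E$, so the eigenvalues of $P$ are real and nonnegative. Evaluating (\ref{eq_sos1}) on an eigenvector shows that each eigenvalue of $S$ is at most $(\sqrt{28}+1)/2<3.2$. The eigenvalues of $P$ therefore lie in $[0,2.2]$, and $L$ is invertible. Define
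\[
g(\lambda):=\frac{\sqrt{12}\,(1+\lambda)}{21-4\lambda},\qquad g(P)=\sqrt{12}\,L^{-1}S,\qquad Z:=g(P)X.
\]

\paragraph{Part 3 (the first piece)}
Since $\|E\|_2<1$, the matrix $W:=I-EE^T$ is positive definite, and $E^TW^{-1}E=A^{-1}-I$. Put $Q:=g(P)E^TW^{-1/2}$. The left-hand side of (\ref{eq_sos2}) equals $L(I-QQ^T)L^T$, so $\|Q\|_2\le1$. As $Z=QW^{1/2}D$,
\begin{equation}\label{eq_piece1}
\tr(Z^2)\le\|Z\|_F^2\le\|W^{1/2}D\|_F^2=\|D\|_F^2-\|X\|_F^2 .
\end{equation}

\paragraph{Part 4 (the second piece)}
We claim that
\begin{equation}\label{eq_multiplier}
0\le\sqrt{\lambda\mu}\,\left(1-g(\lambda)g(\mu)\right)\le1\qquad\text{for }\lambda,\mu\in[0,2.2].
\end{equation}
The lower bound holds because $g$ is positive and increasing on this interval, with $g(2.2)<1$. For the upper bound, let $s=\sqrt{\lambda\mu}$. From $\lambda+\mu\ge2s$ we get
\[
(1+\lambda)(1+\mu)\ge(1+s)^2,\qquad 0<(21-4\lambda)(21-4\mu)\le(21-4s)^2.
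\]
Thus $g(\lambda)g(\mu)\ge g(s)^2$, and the claim follows from the identity
\[
1-s\left(1-g(s)^2\right)=\frac{(2s-3)^2(49-s)}{(21-4s)^2}\ge0.
\]

Put $\tilde D:=K^{-1/2}DC^{-1/2}$. Then
\[
C^{1/2}XC^{-1/2}=\tilde E^T\tilde D,\qquad C^{1/2}ZC^{-1/2}=g(\tilde E^T\tilde E)\tilde E^T\tilde D.
\]
Take a thin singular value decomposition $\tilde E=U_1\diag(s_k)U_2^T$, and let $d_{kl}$ be the entries of $U_1^T\tilde DU_2$. The numbers $s_k^2$ are eigenvalues of $P$. By (\ref{eq_multiplier}),
\begin{align}
\tr(X^2)-\tr(Z^2)&=\sum_{k,l}s_ks_l\left(1-g(s_k^2)g(s_l^2)\right)d_{kl}d_{lk}\nonumber\\
&\le\sum_{k,l}|d_{kl}d_{lk}|\le\|\tilde D\|_F^2=\langle D,K^{-1}DC^{-1}\rangle.\label{eq_piece2}
\end{align}
Adding (\ref{eq_piece1}) and (\ref{eq_piece2}) proves (\ref{eq_key}), and with it the first assertion.

\paragraph{Part 5 (the eigenvalue one)}
Let $r=1$ in (\ref{eq_eigen}). Then (\ref{eq_key}) is an equality, and so are both inequalities in (\ref{eq_piece1}). The first of them gives $Z=Z^T$. The second, together with $\|Q\|_2\le1$ and $D\ne0$, gives
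\[
W^{1/2}D=Q^TZ,\qquad QQ^TZ=Z,\qquad Z\ne0.
\]
Write $Z=L^TZ_0$. The left-hand side of (\ref{eq_sos2}) annihilates $Z_0$. Hence so does each positive semidefinite term on the right:
\[
\Gamma Z_0=0,\qquad S^TZ_0=10AZ_0,\qquad S^TZ_0=\tfrac52Z_0.
\]
It follows that $Z=15Z_0$, $AZ=Z/4$, and $E^TEZ=3Z/4$. Now $\Gamma Z=0$ and (\ref{eq_Gamma}) force $\kappa=28$. Moreover, $g(P)^TZ=\sqrt{12}\,S^TZ_0=Z/\sqrt3$, so
\[
X=E^TW^{-1}E\,g(P)^TZ=(A^{-1}-I)Z/\sqrt3=\sqrt3\,Z.
\]
Therefore $H=X+X^T=2\sqrt3\,Z$ satisfies $4AH=H$.

\section{Proof of Result~\ref{res_convergence}}\label{app_convergence}
By Result~\ref{res_descent}, $\Phi$ has a global minimizer, and every local minimizer is a fixed point.

\paragraph{Part 1 (the case $\kappa<28$)}
Move any fixed point to $I$. By (\ref{eq_form}) and Result~\ref{res_stability}, $\T'(I)$ is self-adjoint with norm less than $1$. Hence $\T$ is a contraction on a small open Frobenius ball around $I$. The basin of the fixed point, meaning the set of initial points whose iterates converge to it, is the union of the preimages of this ball under the iterates of $\T$. Each basin is therefore open.

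Every sequence of iterates accumulates at a fixed point. It thus enters the corresponding ball and converges geometrically. The basins are consequently disjoint, nonempty, open sets that cover the connected set $\mathbb{S}^p_{++}$. There is exactly one of them.

\paragraph{Part 2 (perturbation when $\kappa=28$)}
Move an arbitrary fixed point $\hat\Sigma$ to $I$, so that (\ref{eq_normal}) holds. For $0<\epsilon<1$, keep $K$ and $C$ and set
\[
Y_\epsilon=(1-\epsilon)Y,\qquad A_\epsilon=I-(1-\epsilon)^2E^TE\succeq A.
\]
The perturbed problem has the fixed point $I$, and its energy ratio is at most $1+27(1-\epsilon)^2<28$. By Part~1, $I$ is the global minimizer and the only local minimizer of its objective $\Phi_\epsilon$. As $\epsilon\to0$, $\Phi_\epsilon\to\Phi$ uniformly on compact sets. This has two consequences.

First, $\hat\Sigma$ minimizes $\Phi$ globally. The fixed points of $\T$ are thus exactly the global minimizers of $\Phi$.

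Second, $\Phi$ has no strict local minimizer $\Sigma^*\ne\hat\Sigma$. Otherwise, take a closed ball around $\Sigma^*$ that excludes $\hat\Sigma$ and on whose boundary $\Phi>\Phi(\Sigma^*)$. For small $\epsilon$, its interior would contain a local minimizer of $\Phi_\epsilon$, which is impossible.

By the first consequence, an isolated fixed point is a strict local minimizer. By the second, it coincides with every fixed point. Uniqueness therefore follows once one isolated fixed point is found.

\paragraph{Part 3 (an isolated fixed point)}
Choose a fixed point $\hat\Sigma$ that maximizes $\operatorname{rank}(\hat\Sigma-4A)$ among all fixed points, and move it to $I$. This substitution preserves the ranks. Suppose that $I+\epsilon_iH_i$ are fixed points with $\epsilon_i\downarrow0$ and $\|H_i\|_F=1$. Along a subsequence, $H_i\to H\ne0$, and $\T'(I)H=H$. Result~\ref{res_stability} gives $(I-4A)H=0$.

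Write symmetric matrices in block form with respect to the range and the kernel of $I-4A$. Then $I-4A=\diag(B,0)$ with $B$ invertible, and $H=\diag(0,H^{22})$. By the choice of $\hat\Sigma$, the rank of $I-4A+\epsilon_iH_i$ is at most that of $B$. For large $i$ its Schur complement must therefore vanish:
\[
\epsilon_iH_i^{22}-\epsilon_i^2H_i^{21}(B+\epsilon_iH_i^{11})^{-1}H_i^{12}=0.
\]
(The second term is absent if $I-4A=0$.) Dividing by $\epsilon_i$ and passing to the limit gives $H^{22}=0$, contrary to $H\ne0$.

So $\hat\Sigma$ is isolated, and it is the only fixed point. By Result~\ref{res_descent}, every sequence of iterates lies in a compact set and has $\hat\Sigma$ as its only accumulation point. Hence it converges to $\hat\Sigma$.

\section{Proof of Result~\ref{res_sharp}}\label{app_sharp}
We use the notation of Definition~\ref{def_iteration}. Let $u$ be a unit eigenvector of $K$ with eigenvalue $\lambda>0$, and let $v\in\mathbb{R}^p$ be a unit vector. For $w,\tau>0$, set $Y=\sqrt{Nw\tau}\,uv^T$. Then $V_{low}=0$ and $\kappa=1+w$.

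For $\Sigma_t=\tau(I+(t-1)vv^T)$ with $t>0$, we have
\begin{equation}\label{eq_example}
E(\Sigma_t)=qY,\qquad \T(\Sigma_t)=\Sigma_{1+wq^2},\qquad q=\frac{t}{t+\lambda/\tau}.
\end{equation}
The map $t\mapsto q$ is a bijection from $(0,\infty)$ onto $(0,1)$, and $\Sigma_t$ is fixed exactly when
\[
\frac{\lambda}{\tau}=h(q):=\frac{(1+wq^2)(1-q)}{q}.
\]
Here $h(0+)=\infty$, $h(1)=0$, and $h'(1/3)=w/3-9$. Take $w=\kappa_0-1>27$ and $\tau=\lambda/h(1/3)$. Since $h'(1/3)>0$, there are solutions in $(0,1/3)$, at $1/3$, and in $(1/3,1)$. Multiplying $Y$ by $\sqrt p$ gives the same equation for (\ref{eq_scalar}).

Such examples also occur when $K$ and $\tau$ are tied by (\ref{eq_K_tau}). Take two distinct inputs and one inducing point at their midpoint, so that $K_{\mathrm{xa}}=\sigma^2(k,k)^T$ with $0<k<1$. Then $\lambda/\tau=(\nu-1)k^2/(1-k^2)$, which takes every positive value as the kernel width varies.

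\section{Proof of Result~\ref{res_rate}}\label{app_rate}
Write $\rho=\rho(w)$ and $z=(2-\rho)/3\in(0,2/3]$. Then (\ref{eq_rho}) reads $\rho=wz^3$.

\paragraph{Part 1 (one column)}
Let $w=\kappa-1$. Diagonalizing $K$ in (\ref{eq_reduced}) gives
\[
\T(t)=A+\sum_im_iq_i^2,\qquad q_i=\frac{t}{t+\lambda_iC},\qquad m_i\ge0,\qquad\sum_im_i\le wA.
\]
Since $z^3-q^2(3z-2q)=(q-z)^2(2q+z)\ge0$ for $q\ge0$,
\[
t\T'(t)-\rho\T(t)=\sum_im_iq_i^2(3z-2q_i)-\rho A\le(wz^3-\rho)A=0.
\]
The derivative of $\log\T$ with respect to $\log t$ thus lies in $[0,\rho]$, which proves the first bound.

\paragraph{Part 2 (reduction to pairs of outputs)}
Replace $(Y,K,\Sigma)$ by $(Y/\sqrt{N\tau},K/\tau,\Sigma/\tau)$, so that $\T(\Sigma)=I+E^TE$ and $E+KE\Sigma^{-1}=Y$. By continuity of $\rho(\cdot)$, we may assume $\|Y\|_2<c:=\sqrt w$. After a rotation of the outputs, the fixed point is $\Sigma=\diag(t_l)$ with $t_l=1+r_l^2$ and $r_l\ge0$. The columns of $E$ are then orthogonal, with lengths $r_l$.

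Let $U$ consist of the nonzero columns of $E$, normalized to unit length. Over the corresponding indices, put $\Delta=\diag(t_l)$, $\Psi=\diag(r_l/t_l)$, and $G=U^TKU$. The corresponding columns of $U^TY$ form the matrix $(\Delta+G)\Psi$. It has norm less than $c$ and is similar to the symmetric matrix $\Psi^{1/2}(\Delta+G)\Psi^{1/2}$. Therefore $0\preceq G\prec c\Psi^{-1}-\Delta$. In particular $r_l<c$, and
\[
G\preceq\diag(t_l/a_l),\qquad a_l:=\frac{r_l}{c-r_l}.
\]
For $t>0$, the Schur complement formula gives $U^T(tI+K)^{-1}U\succeq(tI+G)^{-1}$. Hence
\begin{equation}\label{eq_compression}
U^TK(tI+K)^{-1}U\preceq I-t(tI+G)^{-1}\preceq\diag\left(\frac{t_l}{t_l+ta_l}\right).
\end{equation}

Let $H$ be symmetric, and let $v_k$ be the $k$th column of $E\Sigma^{-1}H$. The derivative of $E$ in direction $H$ has columns $K(t_kI+K)^{-1}v_k$. By (\ref{eq_compression}),
\[
\langle\Sigma^{-1}H\Sigma^{-1},\T'(\Sigma)H\rangle=2\sum_k\frac{v_k^TK(t_kI+K)^{-1}v_k}{t_k}\le\sum_{k,l}\frac{H_{kl}^2}{t_kt_l}(\phi_{lk}+\phi_{kl}),
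\qquad \phi_{lk}:=\frac{r_l^2}{t_l+t_ka_l}.
\]
Since $\langle\Sigma^{-1}H\Sigma^{-1},H\rangle=\sum_{k,l}H_{kl}^2/(t_kt_l)$, it remains to prove that $\phi_{lk}+\phi_{kl}\le\rho$.

\paragraph{Part 3 (the inequality for a pair)}
For $a>0$, define
\[
f(a):=z^3\frac{(1+a)^3}{a^2}+1-3z=z^3b(a)+(2z-1)^2(z+1),\qquad b(a):=\frac{(1+a)^3}{a^2}-4.
\]
The function $b$ attains its minimum $11/4$ at $a=2$, so $f>0$. With dots denoting derivatives in $\log a$,
\[
b\ddot b-\dot b^2=\frac{3-4a+6a^2}{a^3}+12-a>0\qquad(0<a\le2).
\]
Thus $\log b$ is convex in $\log a$ on $(0,2]$. Adding a nonnegative constant preserves log-convexity, so the same holds for $\log f$. Moreover, by the arithmetic-geometric mean inequality,
\[
f(a)+\rho a-1=z^3\frac{(1+a)^3}{a^2}+a+a-3z(1+a)\ge0.
\]
These facts imply
\begin{equation}\label{eq_pair}
\sqrt{f(a)f(a')}+\rho\sqrt{aa'}\ge1\qquad(a,a'>0).
\end{equation}
Indeed, replacing $a$ and $a'$ by their minima with $2$ does not increase the left-hand side. After this replacement, log-convexity bounds it below by $f(\sqrt{aa'})+\rho\sqrt{aa'}\ge1$.

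If $r_l>0$, then $r_l^2=wa_l^2/(1+a_l)^2$ and $\rho=wz^3$ give
\[
\phi_{lk}=\frac{\rho}{1+\xi_{lk}},\qquad \xi_{lk}:=f(a_l)+\rho a_l\frac{r_k^2}{r_l^2}>0.
\]
If $r_l=0$, then $\phi_{lk}=0$. This settles the case $r_kr_l=0$. Otherwise, the Cauchy--Schwarz inequality and (\ref{eq_pair}) yield
\[
\xi_{lk}\xi_{kl}\ge\left(\sqrt{f(a_l)f(a_k)}+\rho\sqrt{a_la_k}\right)^2\ge1.
\]
This is equivalent to $(1+\xi_{lk})^{-1}+(1+\xi_{kl})^{-1}\le1$, so $\phi_{lk}+\phi_{kl}\le\rho$.

\paragraph{Part 4 (attainment)}
In (\ref{eq_example}), we have $\|Y\|_2^2=wN\tau$ and $\kappa=1+w$. Take $\tau=\lambda/h(z)$. There is then a fixed point with $q=z$ and $t=1+wz^2$. At this point $vv^T$ is an eigenvector of $\T'$ with eigenvalue
\[
\frac{2wz^2(1-z)}{1+wz^2}=\frac{2\rho(1-z)}{z+\rho}=\rho.
\]

\section{Proof of Result~\ref{res_limits}}\label{app_limits}
The spectral radius is below $1$ by Result~\ref{res_stability}. The examples rest on the classical fact that triangular truncation is not uniformly bounded in the spectral norm~\cite{kwapien}.

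Let $B_m$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $1/(j-i)$. Hilbert's inequality states that $\|B_m\|_2\le\pi$~\cite{hardy}. Let $B_m^{\triangle}$ be its strictly upper triangular part. Testing on the all-ones vector gives
\[
\gamma_m:=\|B_m^{\triangle}\|_2\ge\sum_{d=1}^{m-1}\frac{m-d}{md}\longrightarrow\infty.
\]
Fix $\delta\in(0,1/4)$ and choose $m$ with $(\pi/\gamma_m)^2\le(\kappa_0-1)\delta$. We work in the form (\ref{eq_reduced}), with rows indexed by $i=1,\dots,m$ and columns by $j=0,\dots,m$. For $\ell>1$, set
\[
Y=\frac{1-\delta}{\gamma_m}\,[\,0\;\;B_m\,],\qquad K=\diag(\ell^{2i+1}),\qquad C=\diag(\ell^{-2j}).
\]
Then $Y^TY\preceq(\kappa_0-1)\delta I$, so $\kappa\le\kappa_0$ whenever $A\succeq\delta I$.

The matrix $E=E(I)$ has entries $Y_{ij}/(1+\ell^{2(i-j)+1})$. As $\ell\to\infty$, it tends to $(1-\delta)\gamma_m^{-1}[\,0\;\;B_m^{\triangle}\,]$, so $\|E\|_2\to1-\delta$. Let $e_0$ be the coordinate vector of column $0$, and let $v$ be a unit vector with $\|Ev\|=\|E\|_2$. Since $Ee_0=0$, we have $v\perp e_0$. The matrix $H=ve_0^T+e_0v^T$ satisfies $\|H\|_F^2=2$ and $EH=(Ev)e_0^T$. Formula (\ref{eq_form}), whose derivation does not use $A$, gives
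\begin{equation}\label{eq_limit}
\langle H,\T'(I)H\rangle=2\sum_i\frac{(Ev)_i^2}{1+\ell^{-2i-1}}\longrightarrow2(1-\delta)^2.
\end{equation}

For the first assertion, take $A=I-E^TE$. For large $\ell$, we have $A\succeq\delta I$, and $I$ is the fixed point. By (\ref{eq_limit}), the supremum of the spectral radius is at least $(1-\delta)^2$. Let $\delta\to0$.

For the second assertion, take $A=\delta I$. By (\ref{eq_gradient}), the derivative of $\Phi(e^{sH})$ is $\tr H-\tr\left(He^{-sH}\T(e^{sH})\right)$. Its second derivative at $s=0$ is therefore
\[
\langle H^2,\T(I)\rangle-\langle H,\T'(I)H\rangle=2\delta+\|E\|_2^2-\langle H,\T'(I)H\rangle\longrightarrow2\delta-(1-\delta)^2<0.
\]
Hence $\Phi$ is not geodesically convex for large $\ell$.

\end{document}
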